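# A Memory–Accuracy Tradeoff for Online Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online algorithms for independent component analysis (ICA) extract one component from a $d$-dimensional stream while storing about one vector. Li and Jordan proved that online tensorial ICA reaches error $\tilde O(|\kappa|^{-1}\sqrt{d/T})$ from $T$ observations, where $\kappa$ is the excess kurtosis. We determine how far a one-pass algorithm with $S$ bits of memory can improve on this bound. On an explicit family of sources satisfying their assumptions, and for $T$ at least polynomially large, the optimal error is $\tilde\Theta\big(\sqrt{d/(T(\kappa^2+S/d^2))}\big)$ throughout the range from nearly linear to quadratic memory. For fixed source laws we also find the exact leading constant. With identically distributed sources, subquadratic memory doubles the Cramér–Rao squared error. The lower bounds are unconditional, allow unlimited computation, and persist as $T$ grows.

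**Keywords:** Independent component analysis, online learning, memory lower bound, Fisher information, finite-sample error bound

## 1 Introduction

In whitened ICA one observes independent copies of $X=AZ$. The matrix $A=(a_1,\dots,a_d)$ is orthogonal, and $Z$ has independent standardized entries. Li and Jordan (2020) study the iteration

$$u^{(t)}=\Pi_1\Big\{u^{(t-1)}+\eta^{(t)}\operatorname{sign}(\kappa)\,(u^{(t-1)\top}X_t)^3X_t\Big\},\qquad \Pi_1\{v\}=v/\|v\|,\tag{1.1}$$

for light-tailed sources with common excess kurtosis $\kappa\neq0$. They show that it estimates one column of $A$ to within an angle $\tilde O(|\kappa|^{-1}\sqrt{d/T})$. They leave open the optimality of this rate and the case of unequal kurtoses.

Auddy and Yuan (2023) later proved that $\sqrt{d/T}$ is the minimax order when the kurtoses are bounded away from zero. Their result does not address storage, which is the main reason to use (1.1).

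The data contain two kinds of evidence about $a_1$. The first is that $Z_1$ is non-Gaussian. The second is that the other sources are non-Gaussian, and $a_1$ is orthogonal to their directions. Let $J_1$ and $J$ be the amounts by which the Fisher informations of $Z_1$ and of each other source exceed the Gaussian value. The Cramér–Rao squared error is about $d/(T(J_1+J))$. One-unit methods such as (1.1) are designed to use only the first kind of evidence.

It is not evident that the second kind requires much memory. The relevant statistic has only $d-1$ coordinates. On a long stream, an algorithm can also learn and forget the other components many times, or keep sketches to decode later. We prove that such devices recover only a fraction of about $S/d^2$ of this evidence.

**Overview of the Main Result and Contributions.** Informally, the main result reads as follows.

**Theorem 1.1** (Informal version of Corollary 2.4 and Example 2.5). *For each $\kappa\in[-1/2,-1/d]$ there are sources satisfying the assumptions of Li and Jordan, with excess kurtosis $\kappa$ and bounded sub-Gaussian parameter, for which the following holds. If $T$ exceeds a fixed power of $d$ and $Cd\log T\le S\le d^2$, then the optimal error of a warmly initialized one-pass algorithm with $S$ bits is*

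$$\tilde\Theta\left(\sqrt{\frac{d}{T\,(\kappa^2+S/d^2)}}\right).$$

On these instances the bound of Li and Jordan is therefore optimal, up to logarithms, exactly when $S\lesssim\kappa^2d^2$. At $|\kappa|=d^{-1/2}$, nearly linear memory gives error $d/\sqrt T$ and quadratic memory gives $\sqrt{d/T}$. Our contributions are:

1. A finite-sample lower bound for every $S$-bit algorithm [Theorem 2.2], and an algorithm that matches it up to logarithms across the range of $S$ [Theorem 2.3]. The target may have a different kurtosis from the other sources, or be Gaussian.
2. The exact optimal squared error for fixed laws with common nonzero kurtosis. It is $d/(TJ_1)$ with $o(d^2)$ bits and $d/(T(J_1+J))$ with $O(d^2\log T)$ bits [Corollary 2.6].
3. The same exact constant for identical sources without a warm start, when the algorithm may return whichever component it prefers [Theorem 3.1].

**Organization.** §2 treats warm initialization and §3 treats uniform initialization. §4 discusses related work and §5 concludes. The proofs are in the Appendix.

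## 2 Limits for a Single Component: Warm Initialization Case

Fix $K_0<\infty$ and $\sigma_0>0$. Call a law *admissible* if it has mean zero and variance one and is the law of $\zeta+\sigma N$. Here $|\zeta|\le K_0$, $\sigma\ge\sigma_0$, and $N$ is an independent standard normal variable. Constants $c,C>0$ depend only on $K_0$ and $\sigma_0$.

**Assumption 2.1** (Data vector distribution). *$X=AZ$ with $A$ orthogonal and $Z_1,\dots,Z_d$ independent. The target $Z_1$ has an admissible density $f_1$, and $Z_2,\dots,Z_d$ share an admissible density $f$. Both densities may depend on $d$.*

For $Z\sim f$, define

$$g(z)=-\frac{f'(z)}{f(z)}-z,\qquad J=\mathbb E g(Z)^2,\qquad \kappa=\mathbb EZ^4-3.$$

Define $g_1,J_1,\kappa_1$ from $f_1$ in the same way.

An *$S$-bit algorithm* has states $M_t=F_t(M_{t-1},X_t)\in\{0,1\}^S$ and outputs a unit vector $\hat u=F(M_T)$. The maps are arbitrary measurable functions. They may depend on $d,T,f_1,f$, on an initial unit vector $u^{(0)}$, and on a read-only random seed that is not charged to memory. As in Li and Jordan (2020), we call $A$ *warm* if $a_1^\top u^{(0)}\ge\sqrt3/2$. Put

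$$\rho=\min(S/d^2,1),\qquad \lambda=\rho\log(e/\rho).$$

**Theorem 2.2** (Finite-Sample Lower Bound with Warm Initialization). *Let Assumption 2.1 hold, with $d\ge C$ and $S,T\ge d$. There is a prior on warm matrices under which every $S$-bit algorithm satisfies, for all $r>0$,*

$$\Big(1-\sqrt{rTJ_1/d}\Big)\,\mathbb P\big(\sin^2\angle(\hat u,a_1)\le r\big)\le C\Big(\sqrt{rT\lambda/d}+\sqrt r+d^{-1/2}\Big).\tag{2.1}$$

*For estimators with unlimited memory, (2.1) holds with $(J_1,\lambda)$ replaced by $(J_1+J,1/d)$.*

The matching algorithm holds $k$ of the other components at a time. Write $\Lambda_k=J_1+kJ/(d-1)$.

> **Algorithm 1** (Online ICA with $k$ auxiliary components)
>
> 1. Use tensor power steps on $o(T)$ observations to compute a unit pilot $u\approx a_1$. If $k\ge1$, also compute a short label for each of $a_2,\dots,a_d$, from which that component can be recomputed using fresh data (see §A.3).
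> 2. Set $\Gamma=0$ and run $d-1$ epochs of equal length. In the $i$th epoch, let $\mathcal B$ be the $i$th cyclic window of $k$ labels. Recompute these components, project them onto $u^\perp$, and normalize to obtain $(b_j)_{j\in\mathcal B}$. For each further observation in the epoch, add to $\Gamma$
> $$\Psi(X)=g_1(u^\top X)(I-uu^\top)X-(u^\top X)\sum_{j\in\mathcal B}g(b_j^\top X)\,b_j .$$
> 3. Output $\Pi_1\{u-\Gamma/(T'\Lambda_k)\}$, where $T'=(1-o(1))T$ is the number of terms in $\Gamma$.

**Theorem 2.3** (Error Bound with Warm Initialization). *Let Assumption 2.1 hold and let $d\to\infty$. Suppose that either*

*(a) $k=0$, $\kappa_1=\kappa$ is bounded away from zero, and $T/d\to\infty$; or*

*(b) $1\le k\le d-1$, $f$ is even, $|\kappa|\ge1/d$, and $T\ge d^{50}$.*

*Then Algorithm 1 uses at most $C(k+1)d\log T$ bits. Uniformly over warm $A$, with probability $1-o(1)$,*

$$\sin^2\angle(\hat u,a_1)\le(1+o(1))\frac{d}{T\Lambda_k}.$$

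The exponent 50 is not optimized.

Call a sequence $r=r(d)$ *attainable* if some $S$-bit algorithm has $\sin^2\angle(\hat u,a_1)\le r$ with probability tending to one, uniformly over warm $A$. Call it *unattainable* if, for every $S$-bit algorithm, this probability tends to zero along some sequence of warm matrices. Taking $k$ of order $S/(d\log T)$ and combining the two theorems gives the tradeoff.

**Corollary 2.4** (Memory–Accuracy Tradeoff). *Let Assumption 2.1 hold with $f$ even, $|\kappa|\ge1/d$, and $J$ bounded away from zero. Let $T\ge d^{50}$ and $Cd\log T\le S\le d^2$. Then some*

$$r=O\left(\frac{d}{T\,(J_1+\rho/\log T)}\right)\ \text{ is attainable, and every }\ r=o\left(\frac{d}{T\,(J_1+\rho\log(e/\rho))}\right)\ \text{ is unattainable.}$$

A Gaussian target has $J_1=0$, so its optimal error is $\tilde\Theta(\sqrt{d^3/(ST)})$. The next example has equal kurtoses and yields Theorem 1.1.

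**Example 2.5.** Given $\kappa\in[-1/2,-1/d]$, set $a=(|\kappa|/2)^{1/4}$ and $q=1/(3+4\kappa)$. Let $Z_1=\pm a+\sqrt{1-a^2}\,N$, with a fair sign. Let the other sources have the law of $\zeta+N/\sqrt2$, where $\zeta$ takes each of the values $\pm(2q)^{-1/2}$ with probability $q/2$ and is zero otherwise.

All sources are admissible and have excess kurtosis $\kappa$. At $\kappa=-1/2$ they coincide with the Gaussian mixture in the experiments of Li and Jordan. With $\sigma^2=1-a^2$,

$$|g_1(z)|=\sigma^{-2}\,\big|a^2z-a\tanh(az/\sigma^2)\big|\le Ca^4(|z|+|z|^3).$$

Together with (A.1) below, this gives $J_1\asymp\kappa^2$. The quantity $J$ is continuous and positive in $q\in[1/3,1]$, so $J\asymp1$.

For fixed laws, the two theorems match in the leading constant.

**Corollary 2.6** (Exact Constants). *Let $f_1,f$ be fixed admissible densities with $\kappa_1=\kappa\ne0$, and fix $\epsilon\in(0,1)$. Then $(1+\epsilon)r^*$ is attainable and $(1-\epsilon)r^*$ is unattainable, where*

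*(i) $r^*=d/(TJ_1)$, if $T/d\to\infty$ and $Cd\log T\le S=o(d^2)$;*

*(ii) $r^*=d/(T(J_1+J))$, if $f$ is even, $T\ge d^{50}$ and $S\ge Cd^2\log T$.*

### 2.1 Key Lemma in the Lower Bound Analysis

Let $p=d-1$, and write $Z_{tk}=a_k^\top X_t$. On a block of $n=\lfloor p/4\rfloor$ consecutive observations, the second kind of evidence is the vector

$$V=\Big(\sum_{t=1}^nZ_{t1}\,g(Z_{tk})\Big)_{k=2}^d,\qquad \mathbb E\|V\|^2=npJ.$$

For a deterministic $S$-bit algorithm, let $M^m$ be its state at the end of the block when it enters the block in state $m$. Define

$$\phi(A)=\max_m\ \mathbb E_A\big\|\mathbb E_A[V\mid M^m]\big\|^2,$$

where $\mathbb E_A$ is expectation for fixed $A$. The maximum accounts for anything the algorithm has learned about $A$ before the block.

**Lemma 2.7.** *Let $S\ge d\ge C$, and let $A$ be Haar distributed conditionally on an arbitrary fixed first column. Then $\mathbb E\,(\phi(A)-Cd^2\lambda)_+\le1$.*

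The usual bound for an $S$-bit message about a sub-Gaussian vector is of order $nS$. This is vacuous here, because $V$ has only $d-1$ coordinates. The lemma gains nearly a factor of $n$.

Its proof writes $V$ as the conditional mean of a linear function of the Gaussian noise in the sources, and then splits that function in two. One part cannot be retained because the algorithm knows too little about $A$. The other consists essentially of interactions between different observations, which must pass through the memory.

## 3 Limits for a Single Component: Uniform Initialization Case

With identical sources and a uniformly random $u^{(0)}$, no component is singled out in advance. An algorithm could try to benefit by choosing, late in the stream, a component that it happens to have estimated well. This does not change the constant.

**Theorem 3.1** (Exact Constant with Uniform Initialization). *Let $f_1=f$ be a fixed admissible density with $\kappa\neq0$, let $A$ be Haar distributed, and fix $\epsilon\in(0,1)$. If $S=o(d^2)$ and $T/d^2\to\infty$, then every $S$-bit algorithm satisfies*

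$$\mathbb P\Big(\min_{i}\sin^2\angle(\hat u,a_i)\le(1-\epsilon)\frac d{TJ}\Big)\to0.$$

*If $f$ is even and $T\ge d^{50}$, then an algorithm with $Cd\log T$ bits reaches $(1+\epsilon)d/(TJ)$ with probability tending to one.*

We add two remarks.

1. The lower bound covers (1.1) with any stepsize schedule. It also covers variants with momentum, averaging, other nonlinearities or parallel runs, provided that their total storage is $o(d^2)$ bits.
2. The Cramér–Rao value here is $d/(2TJ)$. The theorem has no upper limit on $T$, so a longer stream never removes the factor of two.

## 4 Additional Related Literature

The value $(d-1)/(TJ_1)$ is classical as the asymptotic error of one-unit ICA with the best nonlinearity (Hyvärinen, 1997; Tichavský et al., 2006). It is also the Cramér–Rao bound when the other sources are Gaussian. Kautský et al. (2019) discuss this fact and the smaller bound for non-Gaussian backgrounds. Those results concern particular estimators or a Gaussian background. Corollary 2.6 shows that the same value binds every subquadratic-memory algorithm when the background is non-Gaussian and its source law is known.

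A separate line of work counts the samples needed to leave a random initialization (Basalyga and Rattray, 2003; Ricci et al., 2025). Auddy and Yuan (2023) study this question for low-degree polynomial algorithms. Our obstruction is present even with a warm start.

Dudeja and Hsu (2022) bound the product of samples, passes and memory needed to find a non-Gaussian direction in a Gaussian background. Other memory–sample tradeoffs appear in Steinhardt and Duchi (2015), Sharan et al. (2019) and arXiv:2612.42591. We know of no earlier result that determines how the asymptotic error of ICA depends on memory.

Our reduction to the Fisher information of a finite message follows Barnes et al. (2019). Wu et al. (2026) bound the Fisher information of a streaming state for Gaussian mean estimation. Lemma A.1 is a localized form of the van Trees argument (Gill and Levit, 1995), and Lemma B.1 uses the kernel of Stein (1986). Algorithm 1 combines the tensor power method (Hyvärinen and Oja, 1997; Anandkumar et al., 2014) with Le Cam's one-step correction. The main new ingredient is Lemma 2.7.

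## 5 Summary

We have shown that an $S$-bit online algorithm can use all the information carried by the target's own non-Gaussianity, but only a fraction $\tilde\Theta(S/d^2)$ of that carried by the other sources. This determines when the error bound of online tensorial ICA can be improved, and by how much.

Several questions remain. The intermediate tradeoff has a logarithmic gap, and its upper bound needs a large polynomial sample size. The lower bound uses a Gaussian component in the sources, so it does not cover Bernoulli–Gaussian laws. It also does not cover multiple passes.

# Appendix

§A proves the main results, §B proves Lemma 2.7 and its secondary lemmas, and §C collects concentration tools.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_k$ for coordinate vectors. Throughout, $p=d-1$ and $n=\lfloor p/4\rfloor$. Tildes hide powers of $\log d$ and $\log T$.

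For an admissible law, $g(z)=(z-\mathbb E[\zeta\mid Z=z])/\sigma^2-z$. The derivatives of this conditional mean are rescaled conditional cumulants of the bounded variable $\zeta$. Hence $|g(0)|,|g'|,|g''|\le C$. Integration by parts and Cauchy–Schwarz give

$$\mathbb Eg(Z)=\mathbb EZg(Z)=0,\qquad \mathbb Eg'(Z)=J,\qquad \mathbb EZ^3g(Z)=-\kappa,\qquad c\kappa^2\le J\le C.\tag{A.1}$$

The same statements hold for $f_1$.

## A Deferred Proofs of Main Results

In the lower bounds we condition on the seed, so the algorithm is deterministic. Let $M=M_T$, and let $P_A(m)$ be the probability that $M=m$ under $A$.

For $i\ne k$, let $\partial_{ik}$ denote differentiation at $\theta=0$ along $A\exp(\theta(e_ke_i^\top-e_ie_k^\top))$. Then $\partial_{ik}a_i=a_k$ and $\partial_{ik}a_k=-a_i$. Write $\nabla_i=(\partial_{ik})_{k\ne i}$.

For a $C^1$ prior density $\pi$ with respect to Haar measure, put $s_i=\nabla_i\log(\pi(A)P_A(M))$. The source densities and their derivatives have Gaussian tails, so we may differentiate under the integral. With $g_k=g$ for $k\ge2$, this gives

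$$s_i=\nabla_i\log\pi+\mathbb E[V^i-Y^i\mid A,M],\qquad V^i_k=\sum_{t\le T}Z_{ti}\,g_k(Z_{tk}),\quad Y^i_k=\sum_{t\le T}g_i(Z_{ti})\,Z_{tk}.\tag{A.2}$$

**Lemma A.1.** *Let $\mathcal I\subseteq[d]$ and $\Lambda\ge0$. Suppose that $\max_{i\in\mathcal I}\|s_i\|\le\sqrt{Td\Lambda}+D$ for a random variable $D\ge0$. Then, with $L_i=\sin^2\angle(\hat u,a_i)$,*

$$\Big(1-\sqrt{rT\Lambda/d}\Big)\,\mathbb P\big(\min_{i\in\mathcal I}L_i\le r\big)\le C\big(\sqrt r\,\mathbb ED/d+r+d^{-1/2}\big).$$

*Proof.* We may assume that $r\le1/8$ and $rT\Lambda\le d$. Let $r'=(1+d^{-1/2})r$. Choose a $C^1$ function $\chi$ with values in $[0,1]$ that equals one on $[0,r]$, vanishes beyond $r'$, and has $|\chi'|\le2\sqrt d/r$. With $x_k=\hat u^\top a_k$ and $\hat u$ held fixed,

$$\sum_{k\ne i}\partial_{ik}\big[\chi(L_i)x_ix_k\big]=-\chi(L_i)(p-dL_i)-2\chi'(L_i)L_i(1-L_i).$$

Multiply by $\pi(A)P_A(m)$, integrate by parts against Haar measure, and sum over $m$. We obtain

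$$\mathbb E\big[\chi(L_i)(p-dL_i)+2\chi'(L_i)L_i(1-L_i)\big]=\mathbb E\Big[\chi(L_i)x_i\sum_{k\ne i}x_ks_{ik}\Big]\le\sqrt{r'}\,\mathbb E\big[\chi(L_i)\|s_i\|\big].$$

The events $\{L_i\le r'\}$ are disjoint, so $\omega=\sum_{i\in\mathcal I}\mathbb E\chi(L_i)\le1$. Summing over $i\in\mathcal I$ gives

$$(p-dr')\,\omega-8\sqrt d\le\sqrt{r'}\big(\sqrt{Td\Lambda}\,\omega+\mathbb ED\big).$$

Divide by $d$ and use $\mathbb P(\min_{i\in\mathcal I}L_i\le r)\le\omega$. ∎

### A.1 Proof of Theorem 2.2

We bound the three terms in (A.2) for $i=1$.

**(1) The prior.** Let $x=a_1^\top u^{(0)}$ and $x_0=\sqrt3/2$, and take $\pi\propto(x-x_0)_+^2$. Under Haar measure, $x$ has density proportional to $w(x)=(1-x^2)^{(d-3)/2}$. We have $w(x_0+y)\le w(x_0)e^{-cdy}$ for $y\ge0$, and $w(x_0+y)\ge cw(x_0)$ for $0\le y\le1/d$. Hence

$$\mathbb E\|\nabla_1\log\pi\|\le\frac{2\int_{x_0}^1(x-x_0)\,w(x)\,dx}{\int_{x_0}^1(x-x_0)^2\,w(x)\,dx}\le Cd.$$

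**(2) The target's own score.** By Lemma C.2, $\mathbb E(\|Y^1\|-\sqrt{TdJ_1})_+\le C(\sqrt T+d)$.

**(3) The remaining score.** Split the stream into at most $CT/d$ blocks of length $n$. Pad the last block with ignored observations, which does not change $\mathbb E[V^1\mid A,M]$. Let $V_\ell$ be the contribution of block $\ell$ to $V^1$, and set

$$W_\ell=\mathbb E[V_\ell\mid A,M_{(\ell-1)n},M_{\ell n}].$$

Given $A$ and these two states, $M$ depends only on later observations. Therefore

$$\mathbb E[V^1\mid A,M]=\mathbb E\Big[\sum_\ell W_\ell\ \Big|\ A,M\Big].\tag{A.3}$$

The $W_\ell$ are martingale differences for $\mathcal F_\ell=\sigma(A,X_1,\dots,X_{\ell n})$. They satisfy $\mathbb E[\|W_\ell\|^2\mid\mathcal F_{\ell-1}]\le\phi_\ell(A)$, where $\phi_\ell$ is the function of §2.1 for block $\ell$.

The density $\pi$ depends only on $a_1$, so Lemma 2.7 applies conditionally on $a_1$. Since $d\lambda\ge1$,

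$$\mathbb E\Big\|\sum_\ell W_\ell\Big\|^2\le CTd\lambda.\tag{A.4}$$

**(4) Conclusion.** Lemma A.1 now applies with $\mathcal I=\{1\}$, $\Lambda=J_1$ and $\mathbb ED\le C(d+\sqrt{Td\lambda})$. This proves (2.1).

For unlimited memory, take $M$ to be the whole sample and $P_A$ its density. By (A.1), $V^1-Y^1$ has covariance $T(J_1+J)I$. Lemma C.2 allows $\Lambda=J_1+J$ and $\mathbb ED\le C(d+\sqrt T)$, which gives the second claim. ∎

### A.2 Proof of the Lower Bound in Theorem 3.1

We may assume that $S\ge d$. Take $\pi=1$, $\mathcal I=[d]$ and $\Lambda=J$. By Lemma A.1, it suffices to find $D$ with $\mathbb ED=o(\sqrt{Td})$. Constants in this subsection may depend on $f$.

**(1) The vectors $Y^i$.** Let $\gamma_i^2=\sum_tg(Z_{ti})^2$. Given $(Z_{ti})_t$, the vector $Y^i/\gamma_i$ has independent, centered, uniformly sub-Gaussian entries of variance one. For fixed $\eta\in(0,1)$, two applications of (C.1) give

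$$\mathbb P\big(\|Y^i\|>(1+\eta)\sqrt{TdJ}\big)\le4e^{-c\eta^2d}.$$

Cauchy–Schwarz and a sum over $i$ then yield $\mathbb E\max_i(\|Y^i\|-\sqrt{TdJ})_+=o(\sqrt{Td})$.

**(2) The vectors $V^i$.** Define $W^i_\ell$ and $\phi^i_\ell$ as in §A.1, with $i$ as the target. Then $\|\sum_\ell W^i_\ell\|^2\le\sum_\ell\phi^i_\ell+R^i$, where

$$R^i=\sum_\ell\Big(2\Big\langle\sum_{j<\ell}W^i_j,\,W^i_\ell\Big\rangle+\|W^i_\ell\|^2-\mathbb E\big[\|W^i_\ell\|^2\mid\mathcal F_{\ell-1}\big]\Big).$$

Lemma 2.7 gives $\mathbb E\max_i\phi^i_\ell\le Cd^2\lambda+d$.

The summands of $R^i$ are martingale differences. By Jensen's inequality, $\operatorname{Cov}(W^i_\ell\mid\mathcal F_{\ell-1})\preceq nJI$ and $\mathbb E\|W^i_\ell\|^4\le Cd^4$. Together with (A.4), this gives

$$\mathbb E(R^i)^2\le C(T/d)\,(Td^2\lambda+d^4).$$

Using $\mathbb E\max_i|R^i|\le(\sum_i\mathbb E(R^i)^2)^{1/2}$, we conclude that

$$\mathbb E\max_i\Big\|\sum_\ell W^i_\ell\Big\|^2\le CTd\,\big(\sqrt\lambda+d/\sqrt T\big)=o(Td).$$

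Equations (A.2) and (A.3) now supply the required $D$. ∎

### A.3 Proof of Theorem 2.3 and of the Upper Bound in Theorem 3.1

We round summands to multiples of $T^{-10}$ and cap sums at $\pm T^{10}$, so each stored number takes $C\log T$ bits. A cap is reached with probability $o(1)$. Rounding changes each averaged vector by at most $T^{-9}$, which is absorbed in the errors below. Normalizations and projections of stored vectors are computed exactly inside the transition maps.

**(1) Power steps.** Put $\kappa_j=\kappa$ for $j\ge2$. For a unit vector $v$,

$$\mathcal T(v):=\mathbb E(v^\top X)^3X-3v=\sum_j\kappa_j(v^\top a_j)^3a_j.$$

A power step estimates this vector from $m$ fresh observations and normalizes it. It returns $v'=\Pi_1\{\mathcal T(v)+e\}$, where $\mathbb E\|e\|^2\le Cd/m$.

**(2) The pilot in case (a).** Let $\varepsilon=d/T$. Starting from $u^{(0)}$, take $\lceil\log(1/\varepsilon)\rceil$ steps with $m=\lceil T\varepsilon^{1/6}\rceil$. This uses $o(T)$ observations. By Markov's inequality, all errors satisfy $\|e\|\le\varepsilon^{1/3}$ with probability $1-o(1)$.

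While $|\tan\angle(v,a_1)|\le1/\sqrt3$, we have

$$|\tan\angle(v',a_1)|\le|\tan\angle(v,a_1)|^3+O(\|e\|).$$

After choosing the sign using $u^{(0)}$, we obtain a pilot within $\delta=O((d/T)^{1/3})$ of $a_1$.

**(3) Runs from random starts in case (b).** Use $m=\lceil T^{0.9}\rceil$. We shall perform at most $Cd^3\log T$ power steps. They use $o(T)$ observations, and all errors satisfy $\|e\|\le T^{-0.4}$ with probability $1-o(1)$.

Put $y_j=\sqrt{|\kappa_j|}\,|v^\top a_j|$. Call the maximizing index $I$ the *leader*, and let $\varrho=\max_{j\ne I}y_j/y_I$. The map $\mathcal T$ cubes every $y_j$. Also $|\mathcal T(v)^\top a_j|=y_j^2|v^\top a_j|$, so $\|\mathcal T(v)\|\le y_I^2$. Thus, if $y_I\ge1/(4d)$, then with $\eta=Cd^3T^{-0.4}$,

$$\varrho'\le\varrho^3+\eta,\qquad y_I'\ge(1-\eta)y_I,\qquad|\tan\angle(v',a_I)|\le Cd\varrho^2+\eta.$$

Suppose that initially $y_I\ge1/(2d)$ and $\varrho\le1-d^{-5}$. While $\varrho\ge1/2$, the gap $1-\varrho$ grows by a factor of at least $3/2$ per step. Afterwards $\varrho'\le\varrho/4+\eta$. Hence a run of $C\log T$ steps keeps $y_I\ge1/(4d)$ and ends within $2\eta$ of $\pm a_I$.

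Let the seed contain $d^2$ independent uniform unit vectors. Each ratio $y_i/y_j$ with $\kappa_i\kappa_j\neq0$ is a scaled absolute Cauchy variable, so its logarithm has a bounded density. A union bound shows that, with probability $1-o(1)$, all starts have $\varrho\le1-d^{-5}$ and $(v^\top a_1)^2\le1/2$. The latter condition gives $y_I\ge1/(2d)$.

Moreover, $\mathbb P(y_1<y_2)\ge cd^{-1/2}$. By symmetry, each $j\ge2$ is the leader of a given start with probability at least $cd^{-3/2}$. So every $j\ge2$ leads some start, with probability $1-o(1)$.

**(4) Labels and pilot in case (b).** Go through the starts in order. Discard a start if its output has absolute inner product above $0.7$ with $u^{(0)}$, or with the recomputed output of a start already kept. This takes at most $Cd^3$ runs. It keeps exactly one start for each $j\ge2$. The indices of the kept starts are the labels, and they take $Cd\log d$ bits.

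Recompute the components $\hat a_j$ one at a time to form

$$u=\Pi_1\Big\{u^{(0)}-\sum_{j\ge2}(\hat a_j^\top u^{(0)})\,\hat a_j\Big\}.$$

This pilot is within $\delta=Cd^4T^{-0.4}$ of $a_1$. Every $b_j$ in Algorithm 1 is likewise within $\delta$ of $\pm a_j$. Since $g$ is odd, we may take the sign to be $+$. At most $C(k+1)$ vectors are stored at any time, which proves the memory bound.

**(5) The final step.** Reserve the time slots for power steps in advance, and condition on the seed and the observations in those slots. The $T'$ terms of $\Gamma$ are then independent.

Write $u=a_1+\epsilon_1$ and $b_j=a_j+\epsilon_j$. Then $a_1^\top\epsilon_1=O(\delta^2)$. The relation $u\perp b_j$ gives $a_1^\top\epsilon_j=-a_j^\top u+O(\delta^2)$. Taylor's formula and (A.1) yield

$$\begin{aligned}\mathbb E\,g_1(u^\top X)(I-uu^\top)X&=J_1(I-a_1a_1^\top)u+O(\delta^2),\\ \mathbb E\,(u^\top X)\,g(b_j^\top X)&=J\,a_1^\top\epsilon_j+O(\delta^2)=-J\,a_j^\top u+O(\delta^2).\end{aligned}$$

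The first remainder is dimension-free, because $\|\mathbb E[RX]\|^2\le\mathbb ER^2$ for every scalar random variable $R$.

Let $\Psi^0$ and $\Gamma^0$ be defined with $a_1,a_j$ in place of $u,b_j$. The bounds on $g'$ and $g_1'$ give $\mathbb E\|\Psi-\Psi^0\|^2\le C(d+k^2)\delta^2$. Each $j\ge2$ belongs to exactly $k$ of the $p$ windows. Therefore

$$u-\frac{\Gamma}{T'\Lambda_k}=(u^\top a_1)a_1-\frac{\Gamma^0}{T'\Lambda_k}+\mathrm{rem},\qquad\big(\mathbb E\|\mathrm{rem}\|^2\big)^{1/2}\le\frac C{\Lambda_k}\Big((k+1)\delta^2+\delta\sqrt{\frac{d+k^2}T}\Big).$$

By (A.1), $\Lambda_k$ is bounded away from zero in case (a), and $\Lambda_k\ge cd^{-3}$ in case (b). In both cases the remainder is $o(\sqrt{d/(T\Lambda_k)})$, and $T\Lambda_k^2\to\infty$.

The vector $\Gamma^0$ is centered and has covariance $T'\Lambda_k(I-a_1a_1^\top)$. By Lemma C.2, $\|\Gamma^0\|^2/(T'p\Lambda_k)\to1$ in probability. This proves Theorem 2.3.

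For Theorem 3.1, one run from (3) gives a pilot within $2\eta$ of some $\pm a_I$. Apply (5) with $k=0$. ∎

## B Secondary Lemmas in the Lower Bound Analysis

Split the Gaussian part of a source with density $f$ into two independent halves. Thus $Z=\xi+\varsigma N$, where $\varsigma=\sigma/\sqrt2$ and $\xi=\zeta+\varsigma N'$. The variable $\xi$ is centered and sub-Gaussian, has a density, and has variance $1-\varsigma^2\ge1/2$.

**Lemma B.1.** *There is a function $h$ with $|h|\le C$ and $\mathbb Eh(\xi)=0$ such that $g(Z)=\mathbb E[h(\xi)N\mid Z]$.*

Let $\Xi$ be an $n\times p$ matrix of independent copies of $\xi$, with rows $\xi_t$. Let $P$ be the orthogonal projection onto its row space, and put $\alpha=n/p$. Define

$$P_t=\mathbb E[P\mid\xi_1,\dots,\xi_t],\qquad\Delta_t=P_t-P_{t-1}.$$

**Lemma B.2.** *For every $t\le n$:*

*(i) $\mathbb E\|\Delta_t\|_F^2\le1$.*

*(ii) $\mathbb E[(\beta^\top\Delta_te_k)^2\mid\xi_{<t}]\le C\|\beta\|^2/p^2$ for all $\beta\in\mathbb R^p$ and all $k$.*

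*(iii) If a random variable $M$ takes at most $2^S$ values and $S\ge p$, then $\mathbb E\|\mathbb E[P\mid M]-\alpha I\|_F^2\le CS/p$.*

### B.1 Proof of Lemma 2.7

If $S\ge d^2$, the claim follows from $\phi\le npJ$. Assume that $S<d^2$.

**(1) Truncation.** Write $z_t=Z_{t1}$. Choose $K$ with $K^2=C\log(e/\rho)$, so that $\mathbb Ez_t^21_{|z_t|>K}\le\rho$. The terms of $V$ with $|z_t|>K$ have total second moment at most $npJ\rho\le CS$.

Let $w_t=z_t1_{|z_t|\le K}/K$. Define $V'$ and $\phi'$ as $V$ and $\phi$, with $w_t$ in place of $z_t$. Then $\phi\le2K^2\phi'+CS$. Since $K^2\le C\log d$, it suffices to prove

$$\mathbb E(\phi'-CS)_+\le Cd^2e^{-cd}.\tag{B.1}$$

**(2) Linearization.** Fix a $d\times p$ isometry $A_\perp$ onto $a_1^\perp$. Write $A=(a_1,A_\perp O)$, where $O$ is Haar distributed on the orthogonal group of $\mathbb R^p$. Then

$$X_t=z_ta_1+A_\perp O(\xi_t+\varsigma N_t),$$

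where the $N_t$ are the rows of an $n\times p$ standard Gaussian matrix $N$.

Let $H_{tk}=w_th(\xi_{tk})$, and let $H_k$ be the $k$th column of $H$. Given $z$, the entries of $H$ are independent, centered and bounded. By (C.2),

$$\|H_k\|^2\le Cn,\qquad\mathbb P(\|H\|^2>Cp\mid z)\le2e^{-p},\qquad\mathbb E[\|H\|^2\mid z]\le Cp.\tag{B.2}$$

For a $p\times p$ matrix $B$, define $U(B)\in\mathbb R^p$ by $U(B)_k=H_k^\top NBe_k$. By Lemma B.1, $V'$ is the conditional mean of $U(I)$ given $A$ and the observations. Consequently,

$$(1-\alpha)\,\mathbb E_A[V'\mid M^m]=\mathbb E_A[U(I-P)\mid M^m]+\mathbb E_A[U(P-\alpha I)\mid M^m].\tag{B.3}$$

Since $\alpha\le1/4$, it remains to bound the two terms on the right.

**(3) The first term.** The matrix $G=NO^\top$ is standard Gaussian and independent of $(O,z,\Xi)$. Since $O\xi_t=OP\xi_t$, the observations are functions of $(z,\Xi,OP,G)$. Set

$$\bar G=\mathbb E[G\mid O,z,\Xi,M^m],\qquad\Sigma^m_k=\mathbb E\big[\bar G^\top H_kH_k^\top\bar G\mid O,z,\Xi\big].$$

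Then $\Sigma^m_k$ depends on $O$ only through $OP$. Jensen's inequality and Lemma C.1 give, respectively,

$$\Sigma_k^m\preceq\|H_k\|^2I\preceq CnI,\qquad\sum_k\operatorname{tr}\Sigma^m_k\le2S\|H\|^2.\tag{B.4}$$

We have $U(I-P)_k=H_k^\top GO(I-P)e_k$. By Jensen's inequality again,

$$\mathbb E_A\big\|\mathbb E_A[U(I-P)\mid M^m]\big\|^2\le\mathbb E_A\Phi_m(O)^2,\qquad\Phi_m(O)^2:=\sum_k\big\|(\Sigma_k^m)^{1/2}O(I-P)e_k\big\|^2.$$

Let $R$ be a uniformly random rotation of $\ker\Xi$, extended by the identity on the row space. Replacing $O$ by $OR$ preserves the joint law of $(O,z,\Xi)$. It also leaves every $\Sigma^m_k$ unchanged, because $ORP=OP$.

Condition on $(O,z,\Xi)$. The vector $OR(I-P)e_k$ is uniform on a centered sphere of radius at most one in a subspace of dimension $p-n$. By (B.4),

$$\mathbb E_R\Phi_m(OR)^2\le2S\|H\|^2/(p-n),$$

and $R\mapsto\Phi_m(OR)$ is $C\sqrt n$-Lipschitz in the Frobenius norm.

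By (C.3), $\Phi_m(OR)$ exceeds its mean by $C\sqrt S$ with probability at most $e^{-2S}$. A union bound over the $2^S$ states, together with (B.2), gives

$$\mathbb P\big(\max_m\Phi_m^2>CS\big)\le3e^{-p}.$$

Always $\Phi_m^2\le Cnp$. Hence

$$\mathbb E\Big(\max_m\mathbb E_A\big\|\mathbb E_A[U(I-P)\mid M^m]\big\|^2-CS\Big)_+\le Cd^2e^{-p}.\tag{B.5}$$

**(4) The second term.** Fix $A$, $z$ and the entering state $m$. Write $M_0=m,M_1,\dots,M_n$ for the states in the block. They are driven by the independent inputs $(\xi_t,N_t)$. Decompose

$$U(P-\alpha I)_k=\sum_tH_{tk}N_t^\top(P_{t-1}-\alpha I)e_k+\sum_tH_{tk}N_t^\top\Delta_te_k+\sum_s\Big(\sum_{t<s}H_{tk}N_t\Big)^{\!\top}\Delta_se_k.$$

We may replace any summand by its conditional expectation given a $\sigma$-field containing $\sigma(M_n)$, without changing the conditional mean given $M_n$. Different summands may use different $\sigma$-fields. We bound the second moment of each sum after such replacements.

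*First sum.* Condition its $t$th term on $M_{t-1}$ and $(\xi_s,N_s)_{s\ge t}$. This replaces $P_{t-1}-\alpha I$ by $B_t=\mathbb E[P\mid M_{t-1}]-\alpha I$. The resulting terms are martingale differences, because $N_t$ is centered and independent of $\xi_t$ and the past. By Lemma B.2(iii), their total second moment, summed over $k$, is at most

$$C\sum_t\mathbb E\|B_t\|_F^2\le CnS/p.$$

*Second sum.* Its terms are already martingale differences. By Lemma B.2(i), their total second moment is at most $Cn$.

*Third sum.* Condition its $s$th term on $\Xi$, $M_{s-1}$ and $(N_t)_{t\ge s}$. It becomes $\beta_{sk}^\top\Delta_se_k$, where

$$\beta_{sk}=\sum_{t<s}H_{tk}\,\mathbb E[N_t\mid\xi_{<s},M_{s-1}].$$

Lemma C.1 and (B.2) give $\sum_k\mathbb E\|\beta_{sk}\|^2\le CSp$. The vector $\beta_{sk}$ depends only on inputs before time $s$, so the new terms are martingale differences. By Lemma B.2(ii), their total second moment is at most

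$$Cp^{-2}\sum_{s,k}\mathbb E\|\beta_{sk}\|^2\le CnS/p.$$

Thus the second term of (B.3) has second moment at most $CS$, for every $A$ and $m$. With (B.5), this proves (B.1). ∎

### B.2 Proof of Secondary Lemmas

*Proof of Lemma B.1.* Let $\nu$ be the density of $\xi$. Its Stein kernel is

$$\tau(x)=\frac1{\nu(x)}\int_x^\infty y\,\nu(y)\,dy=\varsigma^2+\varsigma\,\frac{\mathbb E\big[\zeta\,\bar\Phi((x-\zeta)/\varsigma)\big]}{\mathbb E\big[\varphi((x-\zeta)/\varsigma)\big]},$$

where $\varphi$ and $\bar\Phi$ are the standard normal density and tail. Since $\bar\Phi\le C\varphi$ on $[-K_0/\varsigma,\infty)$, the kernel is bounded for $x\ge0$. The same argument applied to $-\xi$ covers $x\le0$.

Integration by parts gives $\mathbb E\,\xi F(\xi)=\mathbb E\,\tau(\xi)F'(\xi)$ for smooth Lipschitz $F$. In particular, $\mathbb E\tau(\xi)=1-\varsigma^2$. Put $h=(1-\varsigma^2-\tau)/\varsigma$, which is bounded and centered. For smooth compactly supported $F$,

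$$\begin{aligned}\mathbb EF(Z)g(Z)&=\mathbb EF'(Z)-\mathbb EF(Z)(\xi+\varsigma N)\\&=\mathbb EF'(Z)\big(1-\tau(\xi)-\varsigma^2\big)=\mathbb EF(Z)h(\xi)N.\end{aligned}$$

This identifies the conditional expectation. ∎

*Proof of Lemma B.2.* Let $Q$ be the projection onto the orthogonal complement of all rows other than $\xi_t$. It has rank at least $3p/4$ and is independent of $\xi_t$. With $v=Q\xi_t/\|Q\xi_t\|$, we have $P=I-Q+vv^\top$. Therefore

$$\Delta_t=\mathbb E[vv^\top\mid\xi_{\le t}]-\mathbb E[vv^\top\mid\xi_{<t}].\tag{B.6}$$

Since $\|vv^\top\|_F=1$, this proves (i).

Let $\mathbb E_t$ denote expectation over $\xi_t$ alone. By (C.1), $\|Q\xi_t\|^2\ge p/4$ except with conditional probability $2e^{-cp}$. Hence $\mathbb E_t(\beta^\top v)^4\le C\|\beta\|^4/p^2$ for every $\beta$. By (B.6), the left side of (ii) is at most $\mathbb E[(\beta^\top v)^2v_k^2\mid\xi_{<t}]$. Cauchy–Schwarz now proves (ii).

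For (iii), fix a symmetric matrix $B$ with $\|B\|\le1$. Put $\gamma=\operatorname{tr}(QB)/\operatorname{rank}Q$ and $B'=QBQ-\gamma Q$. Then $B'$ is traceless, $\|B'\|\le2$ and $\|B'\|_F\le\|B\|_F$. Moreover,

$$v^\top Bv=\gamma+y,\qquad y=\frac{\xi_t^\top B'\xi_t}{\|Q\xi_t\|^2},\qquad|y|\le2.$$

Let $0\le\theta\le c_0p$, with $c_0$ small. The exponential form of (C.1) gives

$$\mathbb E_te^{\theta|y|}\le\mathbb E_te^{4\theta|\xi_t^\top B'\xi_t|/p}+2e^{2\theta-cp}\le C\exp(C\theta^2\|B\|_F^2/p^2).$$

By (B.6), $\operatorname{tr}(B\Delta_t)=\mathbb E[y-\mathbb E_ty\mid\xi_{\le t}]$. Also $\mathbb E_te^{\theta(y-\mathbb E_ty)}\le(\mathbb E_te^{\theta|y|})^2$. Applying Jensen's inequality and iterating over $t$, we obtain

$$\log\mathbb E\exp\big(\theta\operatorname{tr}B(P-\mathbb EP)\big)\le Cp+C\theta^2\|B\|_F^2/p.$$

For a value $m$ of positive probability, take $B=\mathbb E[P\mid M=m]-\mathbb EP$, which has norm at most one. Jensen's inequality on the event $\{M=m\}$ gives

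$$\theta\|B\|_F^2\le\log\frac1{\mathbb P(M=m)}+Cp+C\theta^2\|B\|_F^2/p.$$

Choose $\theta$ to be a sufficiently small multiple of $p$, and average over $m$. The entropy of $M$ is at most $S$, so

$$\mathbb E\|\mathbb E[P\mid M]-\mathbb EP\|_F^2\le CS/p.$$

Finally, $\mathbb EP$ commutes with coordinate permutations and has spectrum in $[0,1]$. It is therefore within Frobenius distance one of a multiple of $I$. The nearest such multiple is $\alpha I$, because $\operatorname{tr}P=n$. This proves (iii). ∎

## C Concentration Tools

We use three published inequalities.

*Hanson–Wright inequality* (Rudelson and Vershynin, 2013). If $\xi$ has independent centered entries with sub-Gaussian norms at most $C$, then

$$\mathbb P\big(|\xi^\top B\xi-\mathbb E\xi^\top B\xi|>x\big)\le2\exp\Big(-c\min\Big(\frac{x^2}{\|B\|_F^2},\frac x{\|B\|}\Big)\Big).\tag{C.1}$$

Integrating this tail gives $\mathbb Ee^{\theta|\xi^\top B\xi-\mathbb E\xi^\top B\xi|}\le C\exp(C\theta^2\|B\|_F^2)$ for $0\le\theta\le c/\|B\|$.

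*Operator norm* (Vershynin, 2018, Theorem 4.4.5). If an $n\times p$ matrix $H$ has independent centered entries with sub-Gaussian norms at most $C$, then

$$\mathbb P\big(\|H\|>C(\sqrt n+\sqrt p+x)\big)\le2e^{-x^2}.\tag{C.2}$$

*Concentration on rotations* (Meckes, 2019, Theorem 5.17). If $R$ is uniform on $SO(m)$ and $F$ is $L$-Lipschitz in the Frobenius norm, then

$$\mathbb P\big(F(R)\ge\mathbb EF(R)+x\big)\le\exp\big(-(m-2)x^2/(24L^2)\big).\tag{C.3}$$

The last two lemmas are standard, and we include their short proofs.

**Lemma C.1.** *If $G$ is a standard Gaussian vector and $M$ takes at most $2^S$ values, then $\mathbb E\|\mathbb E[G\mid M]\|^2\le2S$.*

*Proof.* Let $\mu=\mathbb E[G\mid M=m]$. Jensen's inequality gives $\mathbb P(M=m)\,e^{\|\mu\|^2}\le\mathbb Ee^{\mu^\top G}=e^{\|\mu\|^2/2}$. Take logarithms and average over $m$. ∎

**Lemma C.2.** *Let $Y=\sum_{t\le T}\Psi_t$ be a sum of independent centered vectors in $\mathbb R^p$, with $\operatorname{Cov}Y=T\Lambda I$ and $\mathbb E\|\Psi_t\|^4\le Cd^2$. Then*

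$$\operatorname{Var}\|Y\|^2\le2pT^2\Lambda^2+CTd^2,\qquad\mathbb E\Big|\|Y\|-\sqrt{Tp\Lambda}\Big|\le C(\sqrt T+d).$$

*Proof.* The terms of $\|Y\|^2=\sum_t\|\Psi_t\|^2+2\sum_{s<t}\Psi_s^\top\Psi_t$ are uncorrelated. Hence

$$v^2:=\operatorname{Var}\|Y\|^2\le\sum_t\mathbb E\|\Psi_t\|^4+2\|\operatorname{Cov}Y\|_F^2,$$

which is the first claim. The expectation in the second claim is at most $\min(v/\sqrt{Tp\Lambda},\sqrt v)$. Use the first entry if $2pT^2\Lambda^2$ is the larger term in the variance bound, and the second entry otherwise. The claim follows from $\Lambda\le C$ and $T^{1/4}d^{1/2}\le\sqrt T+d$. ∎
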